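\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[noadjust]{cite}
\usepackage{amsmath, amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{High-Order Time-Delay Control for Constrained Euler--Lagrange Robots: A Root-Exponential Accuracy Law for Analytic Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent design combines time-delay estimation (TDE) with a barrier Lyapunov function to keep the position and velocity errors of an uncertain Euler--Lagrange robot within time-varying bounds. We determine how tight such bounds can be when the delay $L$ also limits the measurements. Our controller consists of a TDE filter of arbitrary order, driven by a position error measured with unknown delay at most $L$, and a barrier term that uses the current state. If the constraints are compatible with the known initial state and the forces are bounded on the constraint set, the constraints hold for every $L$. Suppose also that inertia bounds are known, that the uncertainty is Lipschitz and is analytic in time along the reference, and that there is no noise. Then, for small $L$, the barrier term never acts, even for steady-state bounds as small as $\exp(-c/\sqrt L)$, and the torque is bounded uniformly in $L$. This law is optimal up to the constant $c$ among all deterministic causal controllers using the delayed measurement, already for a known unit mass. With $r$ bounded derivatives in place of analyticity, the design attains the optimal orders $L^{r+2}$ in position and $L^{r+1}$ in velocity.
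\end{abstract}

\section{Introduction}
A robot working in a confined space must keep its position and velocity errors within given limits, although its Euler--Lagrange (EL) dynamics are uncertain and its measurements are sampled or late. The designer therefore needs to know both that the limits will be respected and how tight they may be chosen.

Time-delay estimation (TDE) replaces the unknown dynamics by their value a short time $L$ earlier, where $L$ is normally the sampling period \cite{youcef,hsia}. Adaptive versions address state-dependent estimation errors \cite{roy}. Gupta et al.\ \cite{gupta} added a barrier Lyapunov function (BLF, cf.\ \cite{tee}). Their Theorem~1 states that time-varying position and velocity constraints hold for all time, given continuous measurements of position, velocity and acceleration and the usual TDE condition on the inertia. It does not relate the admissible constraints to $L$, and it needs a compatibility assumption (cf.\ Remark~\ref{rem:comp}). Moreover, the constants in its bound on the TDE error depend on the closed-loop signals whose boundedness is to be shown. This difficulty was noted for earlier TDE proofs in \cite{harandi}.

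With continuous measurements, funnel control enforces such constraints without a model \cite{hackl,bir}, and recent designs for EL systems need only positions \cite{gkes,paul}. Delay and sampling limit the accuracy that has been certified. In \cite{paul}, the certified velocity-level tube is at least proportional to the artificial delay. In \cite{bbhr}, the envelope is corrected by a delay-dependent term. The sampled-data funnel controllers \cite{lanza,lanza2} hold the input between samples, which limits the accuracy to a power of $L$ (cf.\ Remark~\ref{rem:impl}). Higher-order sliding modes reach any fixed power of the sampling period for scalar outputs \cite{levant}. For a perturbed double integrator, \cite{zapf} attains the third power and proves it optimal for the disturbance class considered there. Disturbance observers can reject polynomials of any fixed degree under large gain uncertainty \cite{joo,shim}. All accuracy guarantees that we know for this problem are polynomial in $L$.

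To go further, the order of the estimator has to grow as $L$ decreases, without loss of stability margin. The contributions are as follows.

$\bullet$ \textbf{Constraint enforcement uniform in the order}: For compatible constraints and forces bounded on the constraint set, we obtain the conclusion of \cite[Thm.~1]{gupta} for every $L$, without acceleration measurements or the TDE inertia condition. This part is a standard funnel argument. The main step is an error bound whose constant does not depend on the order of the estimator. It holds under the inertia condition, for small $L$ and for uncertainty that is Lipschitz and smooth along the reference (Theorem~\ref{thm:main}).

$\bullet$ \textbf{Root-exponential accuracy}: If the uncertainty is also analytic along the reference and there is no noise, delayed position errors suffice, for small $L$, to enforce steady-state bounds $\exp(-c/\sqrt L)$ (Corollary~\ref{cor:rates}). The inertia matrix may be coupled, with any finite known ratio between its bounds.

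$\bullet$ \textbf{Matching lower bound}: No deterministic causal controller using this measurement can improve the law, except for the value of $c$. This holds for a unit mass with unknown time-varying delay. It also holds for exact periodic sampling with unknown time-varying inertia (Theorem~\ref{thm:low}).

The estimator has the classical disturbance observer structure \cite{shim}, and barriers with a dead zone appear in \cite{bbhr} and the works cited there. The idea of raising the order with the sampling rate comes from sigma-delta quantization \cite{dd,gunturk}. The exponent $1/\sqrt L$ was suggested by the metric entropy of analytic functions \cite{kt}, which the proofs do not use.

Section~II formulates the problem and Section~III presents the controller. Section~IV analyzes the closed loop, Section~V proves the lower bounds, and Section~VI concludes.

We write $\|\cdot\|$ for the 2-norm, $(x)_+=\max\{x,0\}$, and $\sat_U$ for the projection onto the ball of radius $U$. The Laplace variable is $s$. Transfer functions act on signals componentwise and causally. Unless stated otherwise, signals vanish for $t<0$ and filters start at rest.

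\section{System and Problem Formulation}
Consider the EL system
\begin{equation}\label{eq:el}
M(q,t)\ddot q+H(q,\dot q,t)=\tau ,\qquad q,\tau\in\mathbb R^n .
\end{equation}
The functions $M$ and $H$ are unknown, continuous in the state and measurable in $t$. The model of \cite{gupta} has $M=M(q)$.

\textbf{Property 1:} $M$ is symmetric and $\psi_1I\le M\le\psi_2I$ for some $\psi_1,\psi_2>0$.

For a constant diagonal matrix $\bar M>0$, write \eqref{eq:el} as $\bar M\ddot q+N=\tau$, where
\[
N(q,\dot q,\ddot q,t)=(M(q,t)-\bar M)\ddot q+H(q,\dot q,t).
\]
The reference $q^d$ is of class $C^2$, with $q^d,\dot q^d,\ddot q^d$ bounded.

\textbf{Control Objective:} With $e=q-q^d$, ensure that
\begin{equation}\label{eq:obj}
|e_i(t)|<k_{pi}(t),\qquad |\dot e_i(t)|<k_{vi}(t)
\end{equation}
for all $t\ge0$ and $i=1,\dots,n$, where, as in \cite{gupta},
\begin{equation}\label{eq:k}
k_{li}(t)=(k_{0li}-k_{ssli})\exp(-\alpha_lt)+k_{ssli}
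\end{equation}
for $l\in\{p,v\}$, with $k_{0li}\ge k_{ssli}>0$ and $\alpha_l>0$.

Put $\alpha=\max\{\alpha_p,\alpha_v\}$, and let $\Omega$ be the set of $(q,\dot q,t)$ satisfying \eqref{eq:obj}. Throughout, $H$ is bounded on $\Omega$ by an unknown constant.

\begin{assumption}[Compatibility]\label{as:plan}
There are $t_*\ge0$, $\theta\in(0,1]$ and a $C^2$ function $p$, all known to the designer, such that $p(0)=e(0)$, $\dot p(0)=\dot e(0)$, $p(t)=0$ for $t\ge t_*$, and
\[
|p_i|\le(1-\theta)k_{pi},\qquad |\dot p_i|\le(1-\theta)k_{vi}.
\]
\end{assumption}

\begin{remark}[Compatibility is necessary]\label{rem:comp}
It is not enough that \eqref{eq:obj} hold at $t=0$, as assumed in \cite{gupta}. If $n=1$, $k_p=9\exp(-t)+1$, $k_v\le1$ and $e(0)=9$, the velocity constraint forces $e(2)>7>k_p(2)$.

On the other hand, $p$ exists whenever some input achieves \eqref{eq:obj}. Let $e$ be the resulting error and $c_0=\inf_{i,t}k_{vi}/k_{pi}>0$. Take a smooth nondecreasing $\beta$ with $\beta(0)=\dot\beta(0)=0$, $\dot\beta$ small on $[0,1]$, $\dot\beta\le c_0\beta$ for $t\ge1$, and $\beta=1$ eventually. Then $(1-\beta)e$ satisfies \eqref{eq:obj} and has compact support, so a smooth $C^1$-approximation with the same initial data serves as $p$. For zero initial errors, take $p=0$.
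\end{remark}

Let $q^p=q^d+p$ and $z=q-q^p$, so that $z(0)=\dot z(0)=0$. The estimator receives only
\begin{equation}\label{eq:y}
y(t)=z(t-L_y(t))+\nu(t),
\end{equation}
where the delay $L_y(t)\in[0,L]$ and the noise $\nu$ are unknown and measurable, and $\|\nu(t)\|\le\bar\nu$. Periodic sampling is the case $L_y(t)=t-kL$ on $[kL,(k+1)L)$. Irregular sampling and latency are also covered, provided the error is formed at the instant of measurement.

Define
\begin{align*}
f(q,\dot q,t)&=\bar M^{-1}N(q,\dot q,\ddot q^p(t),t),\\
d(t)&=f(q^p(t),\dot q^p(t),t).
\end{align*}
We call $d$ the \emph{load}. For $t\ge t_*$ it is the uncertainty along the reference. The next assumption is needed only for the accuracy results.

\begin{assumption}[Uncertainty]\label{as:unc}
There are $\delta\in[0,1)$, $\ell\ge0$, $D,\Lambda>0$ and an integer $r\ge1$ such that:

(a) $\|I-M^{-1}\bar M\|\le\delta$ on $\Omega$;

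(b) $\|f(q,\dot q,t)-d(t)\|\le\ell^2\|z\|+\ell\|\dot z\|$ on $\Omega$;

(c) $d\in W^{1,\infty}(0,\infty)\cap W^{r,\infty}(t_*,\infty)$, and $\|d^{(j)}\|\le D\Lambda^j$ holds on $(0,\infty)$ for $j=0,1$ and on $(t_*,\infty)$ for $j\le r$.
\end{assumption}

The load is called \emph{analytic} with radius $\rho>0$ if, in addition,
\begin{equation}\label{eq:an}
\|d^{(j)}(t)\|\le D\,j!\,\rho^{-j}\quad\text{for all } j\ge0,\ t>t_* .
\end{equation}

\begin{remark}[On Assumption~\ref{as:unc}]
Item (a) is the usual TDE condition. The choice $\bar M=\psi_1I$ gives $\delta=1-\psi_1/\psi_2$, so any known inertia bounds suffice. Item (b) holds if $M$ and $H$ are Lipschitz in the state on $\Omega$, uniformly in $t$. Higher smoothness is required only of one function of time. For example, \eqref{eq:an} holds for some $D,\rho$ if $M(q)$ and $H(q,\dot q)$ are real-analytic and $q^d$ is real-analytic and periodic.
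\end{remark}

\section{Proposed Control Solution}
Choose an order $m\ge1$ and constants $\eta,U>0$, and set
\[
\omega=\eta/L,\qquad a=\eta\omega,\qquad b=a/m .
\]
The control input is
\begin{subequations}\label{eq:law}
\begin{align}
\tau&=\bar M(\ddot q^p+v)+\tau_b,\qquad v=\sat_U(v_0),\\
v_0&=Qv-(s^2Q+P)y_f,\qquad y_f=\frac{1}{1+Ls}\,y,\\
Q&=(1-F)^2,\qquad F=\Big(\frac{s}{s+b}\Big)^m,\\
P&=\omega^2\,\frac{(1+2\eta)s+a}{s+2\omega+a},
\end{align}
\end{subequations}
with the barrier term $\tau_b$ designed in Section~III-B. The filters $Q$, $s^2Q$ and $P$ are stable and proper, and $Q$ is strictly proper. Hence there is no differentiation and no algebraic loop.

If $y_f=z$ and $\tau_b=0$, then $\bar MQ(v-s^2y_f)=Q(\tau-\bar M\ddot q)=QN$. This is the TDE estimate with the point delay $\exp(-Ls)$ replaced by the distributed delay $Q$.

Substituting \eqref{eq:law} into \eqref{eq:el} gives the error dynamics
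\begin{equation}\label{eq:z}
\ddot z=M^{-1}\bar M(v-f)+M^{-1}\tau_b .
\end{equation}

\subsection{Upper bounds that are uniform in the order}
Define
\begin{gather*}
S_0=\frac{s^2}{s^2+P},\quad T_0=1-S_0,\quad S=S_0(1-Q),\\
T=1-S=T_0+S_0Q,\quad R=\Big(\frac{s}{s+b}\Big)^{m-1}\frac{s}{s+a}.
\end{gather*}
The next lemma shows that the peak of $T$ stays close to one, however many zeros $S$ has at the origin.

\begin{lemma}\label{lem:freq}
Let $\eta\le1/20$, $m\ge1$ and $S_1=S/R$. On $\Pi=\{\operatorname{Re}s\ge-b/2\}$,
\begin{gather*}
|T|\le1+10\eta,\quad |sT|\le2\omega,\quad |s^2T|\le2\omega^2,\\
|S_1|\le9,\quad |S_1/s|\le9/\omega,\quad |S_1/s^2|\le18/(b\omega),\\
|R|\le1,\quad |Q|\le4,\quad |sQ|\le2a,\quad |S_0|\le\frac{3|s|}{|s+a|}.
\end{gather*}
\end{lemma}
\begin{proof}
For $s\in\Pi$ and $c\ge b$ we have $|s|\le|s+c|$ and $|s+c|\ge c-b/2$. In particular $|F|\le1$ and $|R|\le1$. From
\[
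s(1-F)=b\sum_{j=1}^{m}\Big(\frac{s}{s+b}\Big)^j
\]
we get $|s(1-F)|\le a$. Hence $|Q|\le4$, $|sQ|\le2a$ and $|s^2Q|\le a^2$.

Since $(s^2+P)(s+2\omega+a)=(s+\omega)^2(s+a)$ and $1-Q=F(2-F)$, we have
\begin{gather*}
S_0=\frac{Js^2}{(s+\omega)(s+a)},\qquad S_1=\frac{(2-F)Js^2}{(s+\omega)(s+b)},\\
T_0=\frac{\omega^2}{(s+\omega)^2}\Big(1+\frac{2\eta s}{s+a}\Big),\qquad J=1+\frac{\omega+a}{s+\omega}.
\end{gather*}
As $|s+\omega|\ge(1-\eta/2)\omega$, both $|J|$ and $\omega|J|/|s+\omega|$ are at most $3$. This gives the bounds on $S_0$ and $S_1$, and also $|S_0/s|\le3/\omega$. Further, $|s^jT_0|\le(1+4\eta)\omega^j$ for $j=0,1,2$. Adding $|S_0Q|\le6\eta$, $|sS_0Q|\le6\eta\omega$ and $|s^2S_0Q|\le3\eta^2\omega^2$ gives the bounds on $T$.
\end{proof}

We measure signals in the fading-memory norm
\[
|g|_t=\Big(\int_{-\infty}^t\exp(-b(t-t'))\|g(t')\|^2\,\mathrm dt'\Big)^{1/2}.
\]
If $\Gamma$ is proper, rational and has no poles in $\Pi$, then Plancherel's theorem and causality give
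\begin{equation}\label{eq:gain}
|\Gamma g|_t\le\sup\nolimits_\Pi|\Gamma|\;|g|_t .
\end{equation}
If $g$ is locally absolutely continuous and vanishes for $t\le0$, then differentiating the integrand of $|g|_t^2$ with respect to $t'$ gives
\begin{equation}\label{eq:point}
\|g(t)\|^2\le b|g|_t^2+2|g|_t|\dot g|_t .
\end{equation}

\begin{lemma}\label{lem:load}
Let Assumption~\ref{as:unc}(c) hold, with $r\le m$ and $b\ge4\Lambda$. Then, for $t\ge0$,
\[
\Big|\frac{s}{s+a}\,d\Big|_t\le\frac{D}{\sqrt a},\qquad |Rd|_t\le\frac{\varepsilon_0(t)}{\sqrt a},
\]
where
\[
\varepsilon_0(t)=D\min\Big\{1,\Big(\frac\Lambda b\Big)^r+3\sqrt m\exp\Big(\frac{b(t_*-t)}2\Big)\Big\}.
\]
\end{lemma}
\begin{proof}
The value of $\frac{s}{s+a}d$ at time $t\ge0$ is
\[
\exp(-at)d(0)+\int_0^t\exp(-a(t-t'))\dot d(t')\,\mathrm dt',
\]
and has norm at most $D\exp(-at)+D\Lambda/a$. Therefore
\[
|Rd|_t\le\Big|\frac{s}{s+a}\,d\Big|_t\le\frac D{\sqrt{2a}}+\frac{D\Lambda}{a\sqrt b}\le\frac D{\sqrt a}.
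\]
It remains to obtain the second entry of the minimum for $t\ge t_*$.

Let $d^\sharp$ equal $d$ on $[t_*,\infty)$. On $(-\infty,t_*)$, let it be the right-sided Taylor polynomial of $d$ at $t_*$ of degree $r-1$. The $r$th weak derivative of $d^\sharp$ is bounded by $D\Lambda^r$ on $\mathbb R$. Write
\[
R=\Big(\frac s{s+b}\Big)^{m-r}\frac{1}{(s+b)^{r-1}(s+a)}\;s^r .
\]
The impulse response of the middle factor has $L^1$ norm $b^{1-r}/a$. Hence
\[
|Rd^\sharp|_t\le\frac{D\Lambda^rb^{1-r}}{a\sqrt b}\le\frac{D(\Lambda/b)^r}{\sqrt a}.
\]
Since $\int_0^\infty u^{2j}\exp(-bu)\,\mathrm du=(2j)!/b^{2j+1}$ and $(2j)!\le4^j(j!)^2$,
\[
|d^\sharp|_{t_*}\le\frac D{\sqrt b}\sum_{j<r}\Big(\frac{2\Lambda}b\Big)^j\le\frac{2D}{\sqrt b}.
\]
Also $|d|_{t_*}\le D/\sqrt b$, and $d-d^\sharp$ vanishes after $t_*$. Thus
\[
|R(d-d^\sharp)|_t\le\frac{3D}{\sqrt b}\exp\Big(\frac{b(t_*-t)}2\Big).
\]
Adding the two estimates and using $b=a/m$ proves the claim.
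\end{proof}

\subsection{Barrier term design}
Let $\lambda=\max\{2\alpha,1/L\}$ and $k_b>0$. Define
\begin{subequations}\label{eq:bar}
\begin{gather}
\xi=\dot z+\lambda z,\qquad \mu=\frac\theta3\min_i\min\{k_{vi},\lambda k_{pi}\},\\
\zeta=\frac{\|\xi\|}{\mu},\qquad \tau_b=-k_b\,\frac{(2\zeta-1)_+}{1-\zeta^2}\,\frac{\xi}{\mu}.
\end{gather}
\end{subequations}
This is the only term that uses the current position and velocity. It vanishes for $\zeta\le1/2$.

The function $\mu$ is Lipschitz, with $-\alpha\mu\le\dot\mu\le0$ almost everywhere. Suppose that $\zeta\le\bar\zeta<1$ on $[0,t]$. Solving $\dot z=-\lambda z+\xi$ with $z(0)=0$ gives
\begin{equation}\label{eq:tube}
\|z(t)\|\le\frac{\bar\zeta\mu(t)}{\lambda-\alpha}\le\frac{2\bar\zeta\mu(t)}\lambda,\quad \|\dot z(t)\|\le3\bar\zeta\mu(t).
\end{equation}
Thus $|z_i|\le\bar\zeta\theta k_{pi}$ and $|\dot z_i|\le\bar\zeta\theta k_{vi}$. Since $e=p+z$, Assumption~\ref{as:plan} then yields \eqref{eq:obj} at time $t$, with a margin.

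\section{Closed-Loop System Stability}

\begin{theorem}\label{thm:main}
Let Property~1 and Assumption~\ref{as:plan} hold, and apply \eqref{eq:law} and \eqref{eq:bar} to \eqref{eq:el}.

(i) For every $L>0$ and every choice of $\bar M,m,\eta,U,k_b$, solutions exist. Every maximal solution is defined for all $t\ge0$ and satisfies \eqref{eq:obj}. The torque is continuous, and all closed-loop signals are bounded.

(ii) Let also Assumption~\ref{as:unc} hold, with $m\ge r$ and
\begin{equation}\label{eq:cond}
\eta\le\frac{1-\delta}{256},\qquad b=\frac{\eta^2}{mL}\ge\max\{4\Lambda,\ell,2\alpha\}.
\end{equation}
Put $\varepsilon(t)=\varepsilon_0(t)+\sqrt m\,\bar\nu/L^2$ and $\bar\varepsilon=D+\sqrt m\,\bar\nu/L^2$. There is a constant $C$, depending only on $\eta$, with the following property. If $U>C\bar\varepsilon$ and
\begin{equation}\label{eq:width}
\min\Big\{\frac{k_{pi}(t)}L,\,k_{vi}(t)\Big\}\ge\frac{18C}\theta\sqrt m\,L\,\varepsilon(t)
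\end{equation}
for all $i$ and $t\ge0$, then $\tau_b\equiv0$, $\|v\|\le C\bar\varepsilon$, and
\begin{equation}\label{eq:acc}
\|z(t)\|\le C\sqrt m\,L^2\varepsilon(t),\qquad\|\dot z(t)\|\le CL\,\varepsilon(t)
\end{equation}
for all $t\ge0$. In this case, \eqref{eq:obj} and these bounds also hold for the controller without $\tau_b$, whose only measurement is \eqref{eq:y}.
\end{theorem}

\begin{proof}
\emph{Part (i).} On the set where $\zeta<1$ and \eqref{eq:obj} holds, the closed loop is a retarded equation of Carath\'eodory type. Hence maximal solutions exist \cite[Sec.~2.6]{hale}. Along such a solution, \eqref{eq:z} gives $\|\dot\xi-M^{-1}\tau_b\|\le B_0$ for a constant $B_0$, because $v$, $f$ and $\dot z$ are bounded on that set. The BLF $V=-\frac12\log(1-\zeta^2)$ therefore satisfies, almost everywhere,
\[
\mu(1-\zeta^2)\dot V\le B_0+\alpha\mu(0)-\frac{k_b(2\zeta-1)_+\zeta^2}{\psi_2(1-\zeta^2)}.
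\]
There is $\bar\zeta<1$ such that the right side is negative for $\zeta\ge\bar\zeta$. Since $\zeta(0)=0$, we have $\zeta\le\bar\zeta$ throughout.

It follows that $\tau_b$ is bounded and, by \eqref{eq:tube}, that the state stays away from the boundary of the set. The filters are stable and have bounded inputs. So the solution is global and bounded. The signals $y_f$, $v_0$ and $\tau_b$ are continuous, and hence so is $\tau$.

\emph{Part (ii).} Note that $\lambda=1/L$ by \eqref{eq:cond}. Let $t_1\in(0,\infty]$ be the first time at which $\zeta=1/2$ or $\|v_0\|=U$. Up to $t_1$ we have $\tau_b=0$ and $v=v_0$, and the state lies in $\Omega$ by \eqref{eq:tube}. Fix a finite $t\le t_1$. All norms below are then finite. Constants $C_j$ depend only on $\eta$.

\emph{Step 1: Loop equations.} Put $E=M^{-1}\bar M-I$ and
\[
x=v-d,\quad w=Ex-(I+E)(f-d),\quad \tilde y=y_f-z .
\]
By \eqref{eq:z}, $s^2z=x+w=v+w-d$. By \eqref{eq:law},
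\[
v=-Q(w-d)-Pz-(s^2Q+P)\tilde y .
\]
We eliminate $v$ and use $(s^2Q+P)/(s^2+P)=T$. This gives
\begin{subequations}\label{eq:loop}
\begin{align}
z&=(S_1/s^2)R(w-d)-T\tilde y,\\
\dot z&=(S_1/s)R(w-d)-sT\tilde y,\\
x&=-Tw-S_1Rd-s^2T\tilde y .
\end{align}
\end{subequations}

\emph{Step 2: Measurement error.} We have $(1+Ls)\tilde y=y-z-L\dot z$ and
\[
\|y(t')-z(t')\|\le\int_0^L\|\dot z(t'-u)\|\,\mathrm du+\|\nu(t')\|.
\]
By Minkowski's inequality, $|y-z|_t\le L\exp(bL/2)|\dot z|_t+|\nu|_t$. Here $bL\le\eta^2$. On $\Pi$ we have $|1+Ls|\ge\max\{1-\eta^2/2,|Ls|\}$. Hence
\begin{equation}\label{eq:ytil}
\max\{|\tilde y|_t,\,L|\dot{\tilde y}|_t\}\le3L|\dot z|_t+2|\nu|_t .
\end{equation}

\emph{Step 3: Small gain.} Write
\begin{gather*}
W=|w|_t,\quad X=|x|_t,\quad Y=2\omega^2|\tilde y|_t,\\
Z_0=b\omega|z|_t,\quad Z_1=\omega|\dot z|_t,\quad \Phi=|Rd|_t+\omega^2|\nu|_t .
\end{gather*}
Lemma~\ref{lem:load} and $|\nu|_t\le\bar\nu/\sqrt b$ give $\Phi\le\varepsilon(t)/\sqrt a$. From \eqref{eq:gain}, \eqref{eq:loop}, \eqref{eq:ytil} and Lemma~\ref{lem:freq},
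\begin{align*}
Y&\le6\eta Z_1+4\omega^2|\nu|_t,\\
Z_1&\le9W+9|Rd|_t+Y,\\
Z_0&\le18W+18|Rd|_t+Y,\\
X&\le(1+10\eta)W+9|Rd|_t+Y .
\end{align*}
As $\eta\le1/60$, the first two lines give $Z_1\le10(W+\Phi)$. The last two then give
\[
Z_0\le19(W+\Phi),\qquad X\le(1+70\eta)W+10\Phi .
\]
By Assumption~\ref{as:unc}(a),(b) and $\ell\le b\le\eta\omega$,
\[
W\le\delta X+2\eta(Z_0+Z_1)\le(\delta+128\eta)W+11\Phi .
\]
Since $1-\delta-128\eta\ge128\eta$, we obtain $W\le\Phi/\eta$. Therefore
\begin{equation}\label{eq:all}
W+X+Z_0+Z_1\le C_1\Phi .
\end{equation}

\emph{Step 4: Pointwise bounds.} Apply \eqref{eq:point} to $z$ and $\dot z$, using $|\ddot z|_t\le X+W$:
\[
\|z(t)\|^2\le\frac{Z_0^2+2Z_0Z_1}{b\omega^2},\quad
\|\dot z(t)\|^2\le\frac{Z_1^2+2Z_1(X+W)}{\omega}.
\]
Now $ab\omega^2=\eta^6/(mL^4)$ and $a\omega=\eta^3/L^2$. So \eqref{eq:all} gives \eqref{eq:acc} at time $t$, with a constant $C_2$.

For the input, \eqref{eq:loop} gives
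\[
v=T_0d+QS_0d-(Tw+s^2T\tilde y).
\]
The impulse response of $T_0$ has $L^1$ norm at most $1+4\eta$, so the first term is at most $2D$. Lemmas~\ref{lem:freq} and~\ref{lem:load} give $|QS_0d|_t\le12D/\sqrt a$ and $|sQS_0d|_t\le6\sqrt a\,D$. By \eqref{eq:point}, the second term is at most $17D$. For $g=Tw+s^2T\tilde y$, Lemma~\ref{lem:freq}, \eqref{eq:ytil} and \eqref{eq:all} give $|g|_t+L|\dot g|_t\le C_3\Phi$. By \eqref{eq:point},
\[
\|g(t)\|\le2C_3\Phi/\sqrt L\le2C_3\varepsilon(t)/\eta .
\]
Thus $\|v(t)\|\le C_4\bar\varepsilon$. Set $C=\max\{C_2,C_4\}$.

\emph{Step 5: Continuation.} Suppose that $t_1<\infty$. Then $\|v_0(t_1)\|\le C\bar\varepsilon<U$. By \eqref{eq:acc} and \eqref{eq:width},
\[
\|\xi(t_1)\|\le2C\sqrt m\,L\,\varepsilon(t_1)\le\mu(t_1)/3 .
\]
This contradicts the definition of $t_1$, so $t_1=\infty$. Steps 1--5 apply equally to any maximal solution of the loop without $\tau_b$, and the bounds make that solution global.
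\end{proof}

Since $C$ does not depend on $m$, the order may be chosen as a function of $L$.

\begin{corollary}\label{cor:rates}
Let $\nu=0$ and let Property~1 hold. Fix $k_{0li}$ and $\alpha_l$. Let Assumption~\ref{as:plan} hold with $k_{0li}\exp(-\alpha_lt)$ in place of $k_{li}(t)$, and let Assumption~\ref{as:unc} hold with constants independent of $k_{ssli}$. Fix $\eta\le(1-\delta)/256$ and $U>CD$. Then, for all sufficiently small $L$, the controller \eqref{eq:law} without $\tau_b$ achieves \eqref{eq:obj}, with $\|v\|\le CD$, in each of the following cases.

(a) The order is $m=r$ and
\[
k_{sspi}\ge C_rD\Lambda^rL^{r+2},\qquad k_{ssvi}\ge C_rD\Lambda^rL^{r+1},
\]
where $C_r=36C\sqrt r\,(r/\eta^2)^r/\theta$.

(b) The load satisfies \eqref{eq:an}, the order is $m=\lceil\eta\sqrt{\rho_0/L}\,\rceil$ for any fixed $\rho_0>0$, and
\[
k_{sspi},\,k_{ssvi}\ge\exp\Big(-\frac c{\sqrt L}\Big),\quad c=\frac\eta6\min\Big\{\sqrt{\rho_0},\frac\rho{\sqrt{\rho_0}}\Big\}.
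\]
The threshold on $L$ depends only on the fixed constants in these hypotheses.
\end{corollary}
\begin{proof}
In both cases $mL\to0$ and $b\to\infty$ as $L\to0$. In case (b), we apply Theorem~\ref{thm:main} with
\[
r=\min\{m,\lfloor b\rho/4\rfloor\},\qquad\Lambda=r/\rho\le b/4 .
\]
These values satisfy Assumption~\ref{as:unc}(c) for small $L$, because $j!\le r^j$ for $j\le r$ and $\Lambda\to\infty$. So \eqref{eq:cond} holds for small $L$ in both cases. Next,
\begin{align*}
\varepsilon(t)&\le D(\Lambda/b)^r+3\sqrt m\,D\exp(\alpha(t_*-t)),\\
2k_{li}(t)&\ge k_{ssli}+k_{0li}\exp(-\alpha t).
\end{align*}
Since $mL\to0$, the decaying terms satisfy \eqref{eq:width} for small $L$. The constant terms do so if
\[
\min\{k_{sspi}/L,\,k_{ssvi}\}\ge(36C/\theta)\sqrt m\,LD(\Lambda/b)^r .
\]
For $m=r$, this is the condition in (a).

In case (b), $b\ge\eta/(2\sqrt{\rho_0L})$ for small $L$, and so $r\ge3c/(4\sqrt L)-1$. As $\frac34\log4>1$,
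\[
(\Lambda/b)^r\le4^{-r}\le4\exp(-c/\sqrt L).
\]
The factor $\sqrt m\,L$ tends to zero, which completes the proof.
\end{proof}

\begin{remark}[Choice of the order]
In case (b), the radius $\rho$ need not be known. Any guess $\rho_0$ gives a root-exponential law, and $\rho_0=\rho$ gives $c=\eta\sqrt\rho/6$. In \eqref{eq:acc}, noise adds at most $Cm\bar\nu$ to the position bound. Thus noise sets an accuracy floor, but its amplification is at most linear in the order.
\end{remark}

\begin{remark}[Implementation]\label{rem:impl}
The filters must keep running between samples. Indeed, if $M=1$, $H=d(t)$, $q^d=0$ and the torque is held for a period $L$, then $e^{(3)}=-\dot d$ during that period. This forces a position ripple of order $L^3|\dot d|$. The constants in \eqref{eq:cond} are conservative, so Corollary~\ref{cor:rates} should be read as a scaling law. No experiments are reported here.
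\end{remark}

\begin{algorithm}[!h]
\caption{Construction of the controller}
\textbf{Step 1 (Transient):} From the initial state and \eqref{eq:k}, choose $p$ and $\theta$ as in Assumption~\ref{as:plan}.

\textbf{Step 2 (Gains):} Set $\bar M=\psi_1I$ and $\eta=\psi_1/(256\psi_2)$. Choose $U$ as in Theorem~\ref{thm:main}(ii).

\textbf{Step 3 (Order):} Choose $m$ as in Corollary~\ref{cor:rates}.

\textbf{Step 4 (Input):} Apply \eqref{eq:law}. Include \eqref{eq:bar} unless the conditions of Theorem~\ref{thm:main}(ii) are known to hold.
\end{algorithm}

\section{Limits of Achievable Accuracy}

\subsection{Test Scenario}
We now compare the design with every other controller that uses \eqref{eq:y}. A \emph{controller} here is any deterministic map from $y$ to a locally integrable $\tau$ such that $y$ on $[0,t)$ determines $\tau$ almost everywhere on $[0,t]$. It may be nonlinear, adaptive and unbounded, and it may know all the constants. The plant is
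\begin{equation}\label{eq:test}
M(t)\ddot e+d(t)=\tau,\qquad e(0)=\dot e(0)=0,
\end{equation}
with $n=1$, $\bar M=1$, $q^d=p=0$, $t_*=0$ and $\nu=0$. Assumption~\ref{as:unc}(b) holds with $\ell=0$. If \eqref{eq:obj} holds, then $k_{ssp}\ge\limsup|e|$ and $k_{ssv}\ge\limsup|\dot e|$, where all upper limits are taken as $t\to\infty$.

\subsection{Results and Analysis}

\begin{theorem}\label{thm:low}
Fix any controller for \eqref{eq:test}.

(i) Let $M=1$, let the sampling be periodic, and let $\Lambda L\le2\pi$. For each $j\in\{0,1\}$, some load satisfying Assumption~\ref{as:unc}(c) gives
\[
\limsup|e^{(j)}|\ge D\Lambda^r\big(L/(2\pi)\big)^{r+2-j}.
\]

(ii) Let $M=1$ and $L\le\rho$. There are a load satisfying \eqref{eq:an} and a delay $L_y(t)\in[0,L]$ such that, for $j=0,1$,
\begin{equation}\label{eq:low}
\limsup|e^{(j)}|\ge\frac{D\rho L^{1-j}}{160}\exp\big(-C'\sqrt{\rho/L}\,\big).
\end{equation}
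Here $C'$ is an absolute constant.

(iii) Let the sampling be periodic, $L\le\rho$ and $\delta\in(0,1)$. There are a load satisfying \eqref{eq:an} and a measurable $M(t)$ with $|1-M^{-1}|\le\delta$ such that \eqref{eq:low} holds, with $C'$ depending only on $\delta$.
\end{theorem}

Part (i) uses two mirrored loads that the controller cannot distinguish, a standard device (cf.\ \cite{zapf}). For (ii) and (iii), the difficulty is that an analytic load is determined by its past, so it cannot be altered in response to the controller. The next lemma allows this up to a small residual, which the delay or the inertia can then hide. Its kernel is a Jackson kernel in a square-root variable.

\begin{lemma}\label{lem:ker}
For each $K\ge1$ there is $\kappa\ge2$ such that the following holds whenever $0<h\le2\rho$. Put $t_k=kh$ and
\[
\chi_k=\tanh^2\frac{t_k}{4\rho},\qquad\sigma=\frac{D\rho h}{32}\exp\big(-8\kappa\sqrt{\rho/h}\,\big).
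\]
To each sequence of signs $\varsigma_1,\varsigma_2,\dots\in\{-1,1\}$ one can assign a smooth function $G$ with $G(0)=\dot G(0)=0$, and numbers $\hat G_k$ with $\hat G_0=0$, such that:

(a) $d=\ddot G$ satisfies \eqref{eq:an};

(b) $\tilde G_k=G(t_k)-\hat G_k$ satisfies $|\tilde G_k|\le2\sigma\chi_k$;

(c) $\hat G_k-K'\sigma\chi_k\varsigma_k$ depends only on $\varsigma_1,\dots,\varsigma_{k-1}$, where $K'\ge K$ is independent of the signs.
\end{lemma}
\begin{proof}
The function $\Psi(x)=\sinh\sqrt x/\sqrt x$ is entire and satisfies $|\Psi(x)|\le\exp\sqrt{|x|}$. For $x<0$ we have $|\Psi(x)|\le|x|^{-1/2}$. Put $u=t/(4\rho)$, $u_0=h/(4\rho)\le1/2$ and $A=\kappa/\sqrt{u_0}$. Define
\begin{align*}
g(u)&=\Psi(A^2\tanh u)^4/\cosh^2u,\\
G(t)&=\sigma\tanh^2u\sum_{j\ge1}\varsigma_j\,g(u-(j-1)u_0),\\
\hat G_k&=\sigma\chi_k\sum_{j=1}^k\varsigma_j\,g((k-j+1)u_0).
\end{align*}
Then (c) holds with $K'=g(u_0)\ge\Psi(0.9\kappa^2)^4/\cosh^2(1/2)$. This is at least $K$ when $\kappa$ is large enough, independently of $h$.

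Next, $g(0)=1$, and for $j\ge1$,
\[
0\le g(-ju_0)\le\frac1{A^4\sinh^2(ju_0)}\le\frac1{\kappa^4j^2}.
\]
Hence $\sum_{j\ge0}g(-ju_0)\le2$, which gives (b).

On the strip $|\operatorname{Im}u|\le1/2$ we have $|\tanh u|\le1$ and $|\cosh u|^{-2}\le4\exp(-2|\operatorname{Re}u|)$. So the series for $G$ converges locally uniformly on $|\operatorname{Im}t|\le2\rho$, and there
\[
|G|\le\frac{8\sigma\exp(4A)}{1-\exp(-2u_0)}\le\frac{8\sigma\exp(4A)}{u_0}=D\rho^2 .
\]
For real $t$, Cauchy's estimate gives
\[
|G^{(j+2)}(t)|\le\frac{(j+2)!\,D\rho^2}{(2\rho)^{j+2}}\le D\,j!\,\rho^{-j},
\]
which is (a). The factor $\tanh^2u$ gives $G(0)=\dot G(0)=0$.
\end{proof}

\begin{proof}\emph{(Theorem~\ref{thm:low})}
Let $\Theta$ solve $\ddot\Theta=\tau$ with $\Theta(0)=\dot\Theta(0)=0$.

\emph{Part (i).} Let
\[
G(t)=D\Lambda^r\big(L/(2\pi)\big)^{r+2}\big(1-\cos(2\pi t/L)\big).
\]
Both loads $d=\pm\ddot G$ satisfy Assumption~\ref{as:unc}(c), and they give $e=\Theta\mp G$. Since $G(kL)=0$, induction on $k$ shows that they produce the same samples and the same torque. The two errors differ by $2G$. So one of them satisfies $\limsup|e^{(j)}|\ge\max|G^{(j)}|$.

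\emph{Part (ii).} Apply Lemma~\ref{lem:ker} with $h=L/2$ and $K=6$, and put $\hat e_k=\Theta(t_k)-\hat G_k$. We first construct the signs together with a signal $y$ equal to $y_k$ on $[t_k,t_{k+1})$. Set $y_0=0$. The values $y_0,\dots,y_{k-1}$ determine $\Theta(t_k)$. By Lemma~\ref{lem:ker}(c), we can choose $\varsigma_k$ so that
\[
|\hat e_k-\hat e_{k-1}|\ge6\sigma\chi_k .
\]
We then set $y_k=(\hat e_k+\hat e_{k-1})/2$.

This recursion defines $y$, $\tau$ and all the signs. Let $d=\ddot G$. The response of \eqref{eq:test} to $\tau$ is $e=\Theta-G$. It remains to check that $y$ is an admissible measurement of this response.

Since $\chi_k$ is increasing, $e(t_k)$ and $e(t_{k-1})$ lie within $2\sigma\chi_k$ of $\hat e_k$ and $\hat e_{k-1}$, respectively. Hence $y_k$ lies between $e(t_{k-1})$ and $e(t_k)$. So $y_k=e(t_k')$ for some $t_k'\in[t_{k-1},t_k]$. Take $t_0'=0$ and $L_y(t)=t-t_k'$ on $[t_k,t_{k+1})$. Then $0\le L_y\le L$ and \eqref{eq:y} holds, so $e$ is a closed-loop trajectory.

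Finally, $|e(t_k)-e(t_{k-1})|\ge2\sigma\chi_k$ and $\chi_k\to1$. Thus $\limsup|e|\ge\sigma$ and $\limsup|\dot e|\ge\sigma/L$, which gives \eqref{eq:low}.

\emph{Part (iii).} Apply Lemma~\ref{lem:ker} with $h=L/5$ and $K=8+25/\delta$. Define $\hat e_k$ as before, and give the controller the value $y_i=\hat e_{5i}$ on $[iL,(i+1)L)$. The values $y_0,\dots,y_i$ determine $\Theta$ up to $t_{5i+5}$. By Lemma~\ref{lem:ker}(c), the signs $\varsigma_{5i+1},\dots,\varsigma_{5i+5}$ can be chosen in turn so that
\begin{align*}
|\hat e_k-2\hat e_{k-1}+\hat e_{k-2}|&\ge K\sigma\chi_k,&&k=5i+2,\ 5i+4,\\
|\hat e_k-\hat e_{k-5}|&\ge K\sigma\chi_k,&&k=5i+5 .
\end{align*}
This defines $\tau$ and $d=\ddot G$. Put $x=\tau-d$. We now construct an inertia for which the $y_i$ are the true samples.

Fix $i$ and let $\mathcal I=[t_{5i},t_{5i+4}]$. Let $\varphi_1,\varphi_2$ be the hat functions of height one supported on the two halves of $\mathcal I$. The numbers $h\int\varphi_jx$ are second differences of $\Theta-G$. By Lemma~\ref{lem:ker}(b) and the choice of signs,
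\[
h\int\varphi_j|x|\ge(K-8)\sigma\chi_{5i+2},\qquad j=1,2 .
\]
Let $\pi_1(t)=c_0+c_1t$ be any affine function, and let $\bar c=\max_{\mathcal I}|\pi_1|$. This maximum is attained at an endpoint. On the half of $\mathcal I$ adjacent to that endpoint, $|\pi_1|\ge\bar c\varphi_j/2$. Therefore
\begin{equation}\label{eq:supp}
\delta\int_{\mathcal I}|\pi_1||x|\ge\frac{25\,\bar c\,\sigma\chi_{5i+2}}{2h}\ge|c_1\Delta_i|,
\end{equation}
where $\Delta_i=\tilde G_{5i+5}-\tilde G_{5i}$. The last inequality uses $|c_1|\le\bar c/(2h)$ and
\[
|\Delta_i|\le4\sigma\chi_{5i+5}\le25\sigma\chi_{5i+2},
\]
which holds because $\chi_k/k^2$ is decreasing.

Consider the pairs $(\int_{\mathcal I}\gamma x\,\mathrm dt,\int_{\mathcal I}t\gamma x\,\mathrm dt)$ with $\gamma$ measurable and $|\gamma|\le\delta$. They form a compact convex set, whose support function at $(c_0,c_1)$ is the left side of \eqref{eq:supp}. So this set contains $(0,-\Delta_i)$. Choose a corresponding $\gamma$ on each $\mathcal I$, and set $\gamma=0$ elsewhere.

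Let $B$ solve $\ddot B=\gamma x$ with $B(0)=\dot B(0)=0$. Integration by parts and induction give $\dot B(t_{5i})=0$ and $B(t_{5i})=\tilde G_{5i}$ for all $i$. Then $e=\Theta-G+B$ solves \eqref{eq:test} with $M=1/(1+\gamma)$, and $e(iL)=\hat e_{5i}=y_i$. So $e$ is the closed-loop trajectory. Finally, $|e((i+1)L)-e(iL)|\ge K\sigma\chi_{5i+5}$, and \eqref{eq:low} follows as in part (ii).
\end{proof}

Part (i) shows that the exponents in Corollary~\ref{cor:rates}(a), which are those familiar from higher-order sliding modes \cite{levant}, cannot be raised.

For analytic loads, fix $D,\rho,\delta$, the values $k_{0l}$ and the rates $\alpha_l$. Let $k^*(L)$ be the infimum of the common steady-state bounds $k_{ssp}=k_{ssv}$ that a single controller can enforce for all plants \eqref{eq:test} satisfying \eqref{eq:an} and $|1-M^{-1}|\le\delta$, and for all delays in $[0,L]$. Corollary~\ref{cor:rates}(b) and Theorem~\ref{thm:low}(ii) give, as $L\to0$,
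\[
\frac{1-\delta}{1536}\sqrt{\frac\rho L}\ \le\ \log\frac1{k^*(L)}\ \le\ (C'+o(1))\sqrt{\frac\rho L}.
\]

\section{Conclusions}
We have given a TDE controller with a barrier term that enforces compatible position and velocity constraints on uncertain EL robots for every delay. With known inertia bounds, Lipschitz uncertainty, an analytic load and no noise, its position-only part enforces steady-state bounds $\exp(-c/\sqrt L)$ for small $L$. No deterministic causal controller with the same delayed measurement can improve on this law, apart from the constant $c$. The best constant remains unknown. Our root-exponential lower bounds use either an unknown delay or an inertia that varies rapidly in time, so the optimal law for exactly timed samples and smooth inertia is also left open.

\end{document}
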